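# Lazy Training of Wide, Randomly Initialized Noisy Quantum Circuits at Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frozen quantum neural tangent kernel (QNTK) predicts how a variational circuit trains, provided the kernel stays fixed. For wide circuits with local readout, the known proofs of this need small light cones. We show that noise can replace that assumption. We consider $n$-qubit circuits of any depth and connectivity, with gates of bounded arity and readout $n^{-1/2}\sum_jZ_j$. In every layer, each qubit undergoes non-unitary noise of fixed strength and its own uniformly initialized trainable rotation. With probability $1-e^{-n^c}$, gradient descent on the square loss, with exact gradients and a small constant learning rate, follows a deterministic frozen kernel for $n^c$ steps, up to error $n^{-c}$. The small exponent $c>0$ depends only on the noise strength and the arity. For full-batch training, the description holds forever if the normalized kernel has least eigenvalue at least $n^{-c/2}$. Within the horizon, the trained outputs are approximately Gaussian and, for product input states, classically computable in polynomial time. Some horizon is necessary: with data-dependent channels and a chosen order of batches, predicting the output after $n^{1/2+\kappa}$ steps is BQP-hard for every $\kappa>0$.

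## I. Introduction

A theory of quantum machine learning should say what a circuit computes after it has been trained. For wide classical networks, the neural tangent kernel gives an answer [1, 2]. Liu, Tacchino, Glick, Jiang and Mezzacapo [3] carried this idea over to variational circuits. They solved the dynamics when the QNTK is frozen, identified representation learning with the motion of the kernel, and left open whether the theory is robust against noise.

Freezing has since been proved for wide noiseless circuits whose light cones are small compared with the number of qubits [4–7]. With general connectivity, this restricts the depth to a multiple of $\log n$. For Clifford-based circuits the kernel can also be computed classically [8]. Other analyses treat circuits with global Haar-random layers [9, 10] or with a single qubit [11].

Noisy circuits are well understood at *random* angles. Depolarizing noise flattens the landscape [12]. Non-unital noise leaves a signal, but only the last $O(\log n)$ layers contribute to it [13]. Expectation values can be estimated classically on average [14–17]. These results rest on second moments, so at polynomial cost they leave an exceptional set of inverse-polynomial measure.

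That set matters for learning. Fitting $M$ labels can force the angles into a set of measure $e^{-\Omega(M)}$. Moreover, for special angles, a circuit with weak non-unital noise is a fault-tolerant quantum computer [18]. The average-case results therefore do not say what training produces.

In this paper we follow the training itself, for a polynomial number of steps and with no restriction on depth or light cones. The argument has three parts.

1. Any non-unitary single-qubit noise acts on the landscape like a heat flow, in every $L^p$ norm with $2\le p<\infty$.
2. The deep layers are therefore negligible, together with their derivatives, outside a set of stretched-exponentially small measure.
3. Gradient descent compresses volume too slowly to reach that set within $n^c$ steps.

We then construct a training schedule that, after $n^{1/2+\kappa}$ steps, turns a random noisy circuit into a fault-tolerant one.

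Section II treats the landscape and Section III treats learning. Section IV gives examples, and Section V lists open problems. The proofs are in the Supplemental Material (SM).

## II. Theory of noisy landscapes

### A. The noisy ansatz

We number the layers backwards from the measurement, so layer $1$ acts last.

**Definition 1 (Noisy ansatz).** Fix $q\ge2$ and $\gamma\in(0,1)$. On input $x$, the circuit starts from any $n$-qubit state $\rho(x)$ and applies layers $\Phi_D,\dots,\Phi_1$. Layer $\ell$ consists, in order, of:

1. a unitary $W_\ell(x)$, made of gates on disjoint sets of at most $q$ qubits;
2. a channel $\mathcal N_{\ell,j}$ on each qubit $j$;
3. a rotation $V=e^{-i\alpha Z/2}e^{-i\beta X/2}$ on each qubit, with its own trainable angles $\alpha_{\ell,j},\beta_{\ell,j}$.

The gates, their positions and the channels may all depend on $x$. Every channel satisfies
$$
\mathbb E_{\alpha,\beta}\,\big\|\mathcal N^\dagger(V^\dagger PV)\big\|^2\le\gamma,\qquad P=X,Y,Z, \tag{1}
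$$
where the angles are uniform and $\|\cdot\|$ is the operator norm. Writing $\theta$ for the vector of all angles, the output is
$$
z(\theta,x)=\operatorname{tr}\big[O\,\Phi_1\circ\cdots\circ\Phi_D(\rho(x))\big],\qquad O=\frac1{\sqrt n}\sum_jZ_j. \tag{2}
$$

Every non-unitary qubit channel satisfies Eq. (1) for some $\gamma<1$ (SM I). This includes amplitude damping, dephasing, depolarizing noise and resets.

Let $\mu$ be the uniform measure on the torus of angles, with expectation $\mathbb E$. Constants $C$ depend only on $q$ and $\gamma$, and $n$ is assumed large in terms of these two numbers. **No constant depends on the depth $D$.**

### B. Noise as a heat flow

Let $\Lambda=-\sum_i\partial^2/\partial\theta_i^2$. On trigonometric polynomials, $e^{\zeta\Lambda}$ is defined for all complex $\zeta$. For $\zeta>0$ it is the *backward* heat flow. Let $\tau$ be the normalized trace, and put $\|F\|_p=(\mathbb E\,\tau|F|^p)^{1/p}$ for scalar or operator-valued $F(\theta)$.

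**Theorem 1 (Heat-flow bound).** For the ansatz of Definition 1, let $A$ be any operator and $F=\Phi_D^\dagger\circ\cdots\circ\Phi_1^\dagger(A)$. If $2\le p<\infty$ and $|\zeta|\le s_p:=\log(1/\gamma)/p^2$, then
$$
\|e^{\zeta\Lambda}F\|_p\le\|A\|_p,\qquad \|e^{\zeta\Lambda}\operatorname{tr}(\rho F)\|_p\le\|A\|_p. \tag{3}
$$
The bound on the arity of the gates is not needed here.

The case $p=2$ is a form of the known damping of Pauli paths [14–17]. An exact heat equation is known for Pauli noise matched to the generators [19]. We obtain the general statement by Stein's interpolation method [20] along a parabola. What matters below is that $s_p$ decays only polynomially in $p$.

### C. Effective depth beyond the average case

Set
$$
d=\Big\lfloor\frac{\log n}{16\log q}\Big\rfloor,\qquad a=\min\Big\{\frac18,\frac{\log(1/\gamma)}{64\log q}\Big\},\qquad c=\frac a{96}. \tag{4}
$$
The *shallow part* $z^{\rm s}$ is the average of $z$ over the angles in layers $\ell>d$. The *remainder* is $z^{\rm r}=z-z^{\rm s}$.

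**Theorem 2 (High moments of the remainder).** For the ansatz of Definition 1, every even $p$ with $4\le p\le n^{1/4}$, and every $|\zeta|\le s_p$,
$$
\|e^{\zeta\Lambda}z^{\rm r}\|_p\le C\sqrt p\,n^{-a}. \tag{5}
$$

For the readout (2), this strengthens the effective-depth principle of Ref. [13]. Taking $p$ to be a small power of $n$ gives a polynomially small error outside a set of measure $e^{-p}$.

## III. Theory of noisy learning

### A. Gradient descent and the frozen kernel

Let $\mathcal X$ be a finite set containing the training and test inputs. Training inputs have labels $y(x)\in[-1,1]$, and we set $y=0$ elsewhere. Step $t$ uses a probability vector $w_t$ on the training inputs, chosen independently of the initialization. This covers full batches and minibatches. Starting from $\theta_0\sim\mu$, gradient descent is
$$
\theta_{t+1}=\theta_t-\eta\nabla\mathcal L_t(\theta_t),\qquad \mathcal L_t=\tfrac12\sum_xw_t(x)\,\varepsilon(\theta,x)^2,\qquad \varepsilon=z-y. \tag{6}
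$$

**Definition 2 (Noisy QNTK and frozen dynamics).** The QNTK is $K_\theta(x,x')=\nabla z(\theta,x)\cdot\nabla z(\theta,x')$, and the frozen QNTK is $\bar K=\mathbb EK_\theta$. The frozen dynamics starts from $f_0=z(\theta_0,\cdot)$ and obeys
$$
f_{t+1}(x)=f_t(x)-\eta\sum_{x'}\bar K(x,x')\,w_t(x')\,\big(f_t(x')-y(x')\big). \tag{7}
$$

Equation (7) is the linear dynamics of Ref. [3] with a deterministic kernel. SM I shows that $\bar K(x,x)\le B:=\max_{m\ge0}2m\gamma^m$. We put $\eta_0=1/(4B+4)$.

### B. Freezing at any depth

**Theorem 3 (Performance guarantee for noisy learning).** For the ansatz of Definition 1, let $|\mathcal X|\le e^{n^c}$ and $1/n\le\eta\le\eta_0$. With probability at least $1-e^{-n^c}$ over $\theta_0$, the following statements hold.

(i) For all $x,x'\in\mathcal X$ and all $t$ with $\eta t\le n^c$,
$$
|K_{\theta_t}(x,x')-\bar K(x,x')|\le n^{-c},\qquad |z(\theta_t,x)-f_t(x)|\le n^{-c}. \tag{8}
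$$

(ii) Suppose every $w_t$ is uniform on the same $M$ inputs, and the matrix $\bar K/M$ on those inputs has least eigenvalue $\lambda\ge n^{-c/2}$. Then Eq. (8) holds for all $t\ge0$, and the training loss converges to zero exponentially fast.

Up to these errors there is no representation learning in the sense of Ref. [3], even when the light cone of each measured qubit covers the whole register.

### C. Gaussian limit and classical prediction

Let $g_t$ solve Eq. (7), starting from the centered Gaussian process with covariance $\Sigma(x,x')=\mathbb E\,z(\theta,x)z(\theta,x')$. Then $g_t$ is Gaussian for every $t$.

**Theorem 4 (The trained model).** Assume the hypotheses of Theorem 3, and let $\eta t\le n^c$.

(i) For every real vector $u$ with $\sum_x|u_x|\le n^c$,
$$
\Big|\mathbb E\,e^{i\sum_xu_xz(\theta_t,x)}-\mathbb E\,e^{i\sum_xu_xg_t(x)}\Big|\le n^{-c}.
$$

(ii) Suppose the gates and channels are given explicitly and each $\rho(x)$ is a given product state. A classical algorithm, given $\theta_0$, computes all $z(\theta_t,x)$ to error $n^{-c}$ with probability at least $1-1/n$ over $\theta_0$. It uses $(n|\mathcal X|)^C$ arithmetic operations. Under the hypothesis of Theorem 3(ii), this holds for all $t$.

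### D. Escape at longer times

**Theorem 5 (Training can produce fault tolerance).** There is $\gamma<1$ such that the following holds for $q=3$ and any fixed $\kappa\in(0,1)$ and $\eta\in(0,\eta_0]$. From an instance of any language in BQP, one can construct in classical polynomial time a noisy ansatz with product input states, a schedule of $t\le n^{1/2+\kappa}$ batches, and a test input $x_*$. With probability at least $1-1/n$ over $\theta_0$,
$$
z(\theta_t,x_*)\ge\tfrac18\ \text{ on yes instances},\qquad z(\theta_t,x_*)\le-\tfrac18\ \text{ on no instances}.
$$
The channels are resets, complete dephasing and depolarizing noise. Which one acts at a given location depends on the input.

Unless BQP = BPP, the horizon in Theorem 4(ii) therefore cannot in general be raised to $n^{1/2+\kappa}$.

## IV. Examples

*A deep circuit that learns.* Let every channel be amplitude damping with rate $\nu\in(0,1)$, and let $D\ge3$. For $x\in\{\pm1\}^n$, let $W_1(x)$ flip qubit $j$ when $x_j=-1$. The deeper gates are arbitrary. Among the orthogonal path components of SM I are
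$$
n^{-1/2}\,\nu(1-\nu)\,x_j\cos\beta_{1,j}\cos\beta_{2,j},\qquad j=1,\dots,n.
$$
Hence $\bar K$ dominates the kernel $\nu^2(1-\nu)^2\,x\cdot x'/(2n)$ in the positive semidefinite order. For $M$ orthogonal inputs, $\lambda\ge\nu^2(1-\nu)^2/(2M)$. By Theorem 3(ii), the circuit fits arbitrary labels in $[-1,1]$ on $\Omega(n^{c/2})$ such inputs, whatever its depth.

*Trained angles can be exponentially atypical.* Let the last channel instead reset qubit $j$ to the eigenstate $Z=x_j$. Then $z=n^{-1/2}\sum_jx_j\cos\beta_{1,j}$. Take $M$ orthogonal inputs with labels $\pm1$. Hoeffding's inequality for $\sum_xy(x)z(\theta,x)$ shows that the angles fitting all labels to error $1/2$ have measure at most $e^{-M/8}$. For $M\le n^{c/2}/2$, training reaches this set.

*Bounded arity is needed.* Take $D=2$, with resets to $|0\rangle$ in layer 2 and complete dephasing in layer 1. Let $W_1$ be a single fan-out gate controlled by qubit 1. The whole output then carries the factor $\cos\beta_{2,1}$, and the kernel stays random as $n\to\infty$.

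## V. Conclusions and open problems

For the ansatz of Definition 1, noise makes the frozen QNTK valid at every depth for a polynomial training time. During that time, and for product inputs, the trained model can be reproduced classically. Longer training can make it BQP-hard to predict. Several questions remain.

- Our exponent $c$ is small and is not optimized. Where does classical simulability end, between $n^c$ and $n^{1/2+o(1)}$ steps?
- Does Theorem 5 hold with one fixed noise channel and full-batch training?
- We use exact gradients and independent angles. Finite measurement statistics and shared angles are not covered.
- Theorem 1 holds for every observable. It may help in analyzing narrow readouts, where the kernel moves from the start.

---

# Supplemental Material

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|_\infty$ for the maximum over $\mathcal X$.

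## I. Details on the noisy ansatz

### A. The noise condition

For a unit vector $\mathbf v$, write $\mathcal N^\dagger(\mathbf v\cdot\boldsymbol\sigma)=\mathbf b\cdot\mathbf v+(J\mathbf v)\cdot\boldsymbol\sigma$. Its norm is $|\mathbf b\cdot\mathbf v|+|J\mathbf v|\le1$. For each $P$, the values of $V^\dagger PV$ include the unit circle in the $YZ$ plane.

Suppose the average in Eq. (1) equals 1. By continuity, $|J\mathbf v|=1-|\mathbf b\cdot\mathbf v|$ on that circle. Then $2|\mathbf b\cdot\mathbf v|=1+(\mathbf b\cdot\mathbf v)^2-|J\mathbf v|^2$ is smooth there. This forces $\mathbf b\cdot\mathbf v=0$ and $|J\mathbf v|=1$.

Hence $\mathcal N^\dagger(Y)^2=\mathcal N^\dagger(Z)^2=1$, so $Y$ and $Z$ lie in the multiplicative domain of $\mathcal N^\dagger$. They generate all $2\times2$ matrices, so $\mathcal N$ is unitary.

By direct computation, resets and complete dephasing satisfy Eq. (1) with $\gamma=1/2$. Depolarizing noise of rate $\nu$ satisfies it with $\gamma=(1-\nu)^2$.

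### B. Pauli paths

We use the expansion of Refs. [14–17]. A path $\omega=(P_1,\dots,P_D)$ is a sequence of Pauli strings. Its weight is $|\omega|=\sum_\ell|P_\ell|$, where $|P|$ counts non-identity factors. The function $F$ of Theorem 1 equals $\sum_\omega F_\omega$, with
$$
F_\omega=\tau(P_1A)\prod_{\ell<D}\tau\big(P_{\ell+1}\Phi_\ell^\dagger(P_\ell)\big)\;\Phi_D^\dagger(P_D).
$$
Independence of the angles and Eq. (1) give
$$
\sum_{P'}\mathbb E\,\big|\tau(P'\Phi^\dagger_\ell(P))\big|^2\le\mathbb E\|\Phi_\ell^\dagger(P)\|^2\le\gamma^{|P|}.
$$
The factors in $F_\omega$ are independent. Summing over $P_D,P_{D-1},\dots,P_1$ in turn yields
$$
\sum_\omega\gamma^{-|\omega|}\,\mathbb E\|F_\omega\|^2\le\|A\|_2^2. \tag{S1}
$$

We need three further facts.

*Frequency.* $F_\omega$ depends on at most $2|\omega|$ angles and has trigonometric degree at most one in each. Its $\Lambda$-spectrum therefore lies in $[0,2|\omega|]$.

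*Orthogonality.* At one location, the maps $(\alpha,\beta)\mapsto(\alpha+\pi,\beta)$ and $(\alpha,\beta)\mapsto(-\alpha,\beta+\pi)$ replace $V$ by $ZV$ and $XV$, up to phase. They preserve $\mu$, commute with $\Lambda$, and multiply each $F_\omega$ by a sign. Two distinct paths receive opposite signs under one such map. They are thus orthogonal in $L^2$, and remain so after any function of $\Lambda$ is applied. The same holds for the scalars $\operatorname{tr}(\rho F_\omega)$, also at different inputs.

*Output signs.* Shifting $\beta_{1,j}$ by $\pi$ reverses $\Phi_1^\dagger(Z_j)$ and fixes $\Phi_1^\dagger(Z_i)$ for $i\ne j$. So the contributions of the $n$ terms of $O$ may be multiplied by independent random signs without changing their joint law.

Since $\|O\|_2=1$, Eq. (S1) gives
$$
\|z\|_2\le1,\qquad \bar K(x,x)=\mathbb E\,z\Lambda z\le B,\qquad \mathbb E\|\nabla^2z\|_F^2=\|\Lambda z\|_2^2\le C. \tag{S2}
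$$
The same bounds hold for $z^{\rm s}$, which is a Fourier projection of $z$.

## II. Details on the heat-flow bound

*Proof of Theorem 1.* Let $\mathcal T$ be either linear map, $A\mapsto F$ or $A\mapsto\operatorname{tr}(\rho F)$. Put $\sigma=\frac14\log(1/\gamma)$. There are two endpoint estimates.

- If $\operatorname{Re}\zeta\le\sigma$, then $e^{\zeta\Lambda}$ multiplies the squared $L^2$ norm of path $\omega$ by at most $e^{4\sigma|\omega|}=\gamma^{-|\omega|}$. By orthogonality and Eq. (S1), $e^{\zeta\Lambda}\mathcal T$ is an $L^2$ contraction.
- If $\zeta\le0$ is real, then $e^{\zeta\Lambda}$ is an average of translations. Since $\mathcal T$ is unital and completely positive, $e^{\zeta\Lambda}\mathcal T$ is an $L^\infty$ contraction.

Fix a real $v$, and define $\mathcal T_u=e^{\sigma(u+iv)^2\Lambda}\mathcal T$ on the strip $0\le\operatorname{Re}u\le1$. On the left edge, $(u+iv)^2$ is real and non-positive. Throughout the strip its real part is at most 1.

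Let $p'$ be the conjugate exponent. Take $\|A\|_p=1$ and a bounded function $G$ with $\|G\|_{p'}=1$. Write their polar decompositions as $A=U|A|$ and $G=U'|G|$. Set
$$
A_u=U|A|^{pu/2},\qquad G_u=U'|G|^{p'(1-u/2)},
$$
with powers taken on the supports.

The function $\mathbb E\,\tau(G_u\mathcal T_uA_u)$ is bounded and analytic in the strip. On the left edge, $\|A_u\|_\infty$ and $\|G_u\|_1$ are at most 1. On the right edge, $\|A_u\|_2$ and $\|G_u\|_2$ are at most 1. So the function is bounded by 1 on both edges.

The three-lines theorem at $u=2/p$, together with duality, proves Eq. (3) for $\zeta=\sigma(2/p+iv)^2$. These points form the parabola $\operatorname{Re}\zeta=s_p-(\operatorname{Im}\zeta)^2/(4s_p)$. The forward heat flow contracts $L^p$, so the bound extends to every point to the left of the parabola. That region contains the disk $|\zeta|\le s_p$. ∎

## III. Details on the effective depth

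Put $Q=q^d\le n^{1/16}$. Let $A_j$ be $Z_j$ evolved backwards through the last $\min(d,D)$ layers. Its light cone is a set $S_j$ of at most $Q$ qubits. It depends on at most $2Q$ angles, all located on qubits of $S_j$. Each qubit lies in at most $Q$ of the sets $S_j$.

We use Lust-Piquard's noncommutative Khintchine inequality, with the constant from Ref. [21]. For Hermitian matrices $E_j$, independent uniform signs $\epsilon_j$ and even $p$,
$$
\mathbb E_\epsilon\,\tau\Big(\sum_j\epsilon_jE_j\Big)^p\le p^{p/2}\,\tau\Big(\sum_jE_j^2\Big)^{p/2}. \tag{S3}
$$

*Proof of Theorem 2.* If $D\le d$, then $z^{\rm r}=0$. Otherwise, averaging over layer $d+1$ makes the state maximally mixed. Hence
$$
z^{\rm s}=n^{-1/2}\sum_j\tau(A_j),\qquad z^{\rm r}=\mathcal T_{\rm deep}\Big(n^{-1/2}\sum_j\big(A_j-\tau(A_j)\big)\Big),
$$
where $\mathcal T_{\rm deep}$ is the scalar map of layers $d+1,\dots,D$.

Split $\Lambda$ into its shallow and deep parts. Apply Theorem 1 to the deep circuit at fixed shallow angles, and then integrate over those angles. This gives
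$$
\|e^{\zeta\Lambda}z^{\rm r}\|_p\le\Big\|n^{-1/2}\sum_jE_j\Big\|_p,\qquad E_j=e^{\zeta\Lambda}\big(A_j-\tau(A_j)\big). \tag{S4}
$$
The right side no longer involves the deep circuit.

Theorem 1 for the shallow circuit gives $\|E_j\|_p\le2$. A path that reaches the identity stays there, so only paths of weight at least $d$ contribute to $E_j$. Since $p\ge4$, we have $e^{4|\zeta||\omega|}\le\gamma^{-|\omega|/4}$. Equation (S1) then gives $\|E_j\|_2^2\le\gamma^{d/2}$.

At the cost of a factor 2, we treat the Hermitian and anti-Hermitian parts separately, and so assume each $E_j$ is Hermitian. The output signs and Eq. (S3) give
$$
\Big\|n^{-1/2}\sum_jE_j\Big\|_p^2\le p\,\Big\|\frac1n\sum_jE_j^2\Big\|_{p/2}. \tag{S5}
$$

Each $S_j$ meets at most $Q^2$ cones, including itself. We can therefore split the indices into at most $Q^2$ classes with pairwise disjoint cones. Within a class, the $E_j^2$ act on disjoint qubits and depend on disjoint angles. Under $\mathbb E\tau$ they are independent real random variables.

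For a class of size $m$, symmetrization and the scalar Khintchine and Minkowski inequalities give
$$
\Big\|\sum_j\big(E_j^2-\|E_j\|_2^2\big)\Big\|_{p/2}\le2\sqrt p\,\Big(\sum_j\|E_j^2\|_{p/2}^2\Big)^{1/2}\le8\sqrt{pm}.
$$
The sum of $\sqrt m$ over the classes is at most $Q\sqrt n$. So the norm on the right of Eq. (S5) is at most $\gamma^{d/2}+8Q\sqrt{p/n}\le Cn^{-2a}$. ∎

## IV. Details on noisy learning

From now on, $p$ is the least even integer with $p\ge n^{a/6}$. We set
$$
s=s_p,\qquad \varrho=\sqrt{2s}\ge\frac1{Cp},\qquad \delta=p^{-3},\qquad R=p^{1/4},\qquad T=p^{1/16}\ge n^c.
$$

### A. A set of good angles

**Lemma 1.** For all $\theta$ and $x$, $\|\nabla^2z^{\rm s}\|\le\delta$. Moreover, there is a set $\mathcal G$ with $\mu(\mathcal G)\ge1-e^{-p/2}$ such that, for $\theta\in\mathcal G$ and all inputs in $\mathcal X$:

- (G1) $|z^{\rm r}|$, $|\nabla z^{\rm r}|$ and $\|\nabla^2z^{\rm r}\|_F$ are at most $\delta$ throughout the ball of radius $\varrho$ about $\theta$;
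- (G2) $|K_\theta(x,x')-\bar K(x,x')|\le C\delta$;
- (G3) $\|\nabla^2z\|_F\le C$ and $|\Lambda z|\le C\sqrt p$ at $\theta$.

*Proof. The remainder.* Let $h=e^{s\Lambda}z^{\rm r}$. Then $z^{\rm r}(\theta)=\mathbb E_g\,h(\theta+\varrho g)$ for a standard Gaussian vector $g$. Bessel's inequality for the Hermite polynomials of degree at most two gives, at every point $\theta'$,
$$
|z^{\rm r}|^2+2s|\nabla z^{\rm r}|^2+2s^2\|\nabla^2z^{\rm r}\|_F^2\le\mathbb E_g\,h(\theta'+\varrho g)^2. \tag{S6}
$$
Put $H(\theta)=(\mathbb E_g\,h(\theta+\varrho g)^4)^{1/4}$. For $\theta'=\theta+\varrho v$ with $|v|\le1$, the right side of Eq. (S6) equals
$$
\mathbb E_g\big[h(\theta+\varrho g)^2\,e^{g\cdot v-|v|^2/2}\big]\le\sqrt e\,H(\theta)^2,
$$
by Cauchy–Schwarz. This is the flat case of Wang's Harnack inequality [22].

By Jensen's inequality and Theorem 2, $\|H\|_p\le\|h\|_p\le C\sqrt p\,n^{-a}$. Cauchy's estimate in $\zeta$, applied to Eq. (5), also gives $\|\Lambda z^{\rm r}\|_p\le Cs^{-1}\sqrt p\,n^{-a}$. Note that
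$$
s^{-1}\sqrt p\,n^{-a}\le Cp^{-7/2}=o(\delta).
$$
Markov's inequality for $p$th moments now gives (G1) and $|\Lambda z^{\rm r}|\le\delta$, outside measure $2e^{-p}$ per input. Integrating Eq. (S6) also shows that $z^{\rm r}$ and $|\nabla z^{\rm r}|$ have $L^2$ norm at most $\delta$.

*The shallow part.* Write $z^{\rm s}=n^{-1/2}\sum_j\phi_j$. Each $\phi_j$ is bounded by 1 and has degree at most one in each angle. By Bernstein's inequality, all its partial derivatives, of every order, are bounded by 1.

Each $\phi_j$ involves at most $2Q$ angles, and each angle occurs in at most $Q$ of the $\phi_j$. So the absolute row sums of $\nabla^2z^{\rm s}$ are at most $2Q^2/\sqrt n\le\delta$. This proves the first claim.

The same counting bounds by $8Q^4/n$ every first partial derivative of the four functions
$$
\nabla z^{\rm s}(x)\cdot\nabla z^{\rm s}(x'),\qquad \|\nabla^2z^{\rm s}\|_F^2,\qquad \frac1n\sum_j(\Lambda\phi_j)^2,\qquad \frac1n\sum_j\phi_j(x)\phi_j(x'). \tag{S7}
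$$
They depend on at most $2nQ$ angles. By McDiarmid's inequality, each is within $n^{-1/8}\le\delta$ of its mean, except with probability $2\exp(-n^{3/16}/C)\le e^{-p}$.

The mean of the first function is $\bar K(x,x')+O(\delta)$. Together with (G1), this gives (G2).

The second and third functions have mean $\|\Lambda z^{\rm s}\|_2^2\le C$. The third is unchanged by the output signs. Hoeffding's inequality over those signs therefore gives $|\Lambda z^{\rm s}|\le C\sqrt p$, outside a further measure $e^{-p}$. This gives (G3).

The total exceptional measure is at most $C|\mathcal X|^2e^{-p}\le e^{-p/2}$. ∎

### B. Compression of volume in one step

The next lemma is a discrete counterpart of the divergence estimates used for flows in infinite dimensions [23]. Let $\mathcal G_R=\{\theta\in\mathcal G:|\varepsilon(\theta,\cdot)|_\infty\le R\}$.

**Lemma 2.** Let $\Psi(\theta)=\theta-\eta\nabla\mathcal L_t(\theta)$. For every measurable set $\mathcal S$,
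$$
\mu\big(\mathcal G_R\cap\Psi^{-1}(\mathcal S)\big)\le e^{C\eta p^{3/4}}\mu(\mathcal S).
$$

*Proof.* We first show that $\Psi$ is injective on $\mathcal G_R$. It suffices to prove this on the periodic lift to Euclidean space.

Suppose $\Psi(\theta)=\Psi(\theta')$ with both points in $\mathcal G_R$, and put $v=\theta'-\theta$. By (G2), $|\nabla z|^2\le B+1$ at both points, so $|v|\le CR$. Furthermore,
$$
v=\eta\sum_xw_t(x)\Big[\big(z(\theta')-z(\theta)\big)\nabla z(\theta)+\varepsilon(\theta')\big(\nabla z(\theta')-\nabla z(\theta)\big)\Big].
$$
Use the global Hessian bound for $z^{\rm s}$, and (G1) at the two endpoints. These give
$$
|z(\theta')-z(\theta)|\le|\nabla z(\theta)|\,|v|+C\delta R^2,\qquad |\nabla z(\theta')-\nabla z(\theta)|\le C\delta R.
$$
Hence $|v|\le|v|/4+C\delta R^2$, and so $|v|\le Cp^{-5/2}<\varrho$.

The segment from $\theta$ to $\theta'$ thus lies in the ball of (G1). On that ball, $\|\nabla^2z\|\le2\delta$, $|\nabla z|^2\le B+1$ and $|\varepsilon|\le R+1$. Since
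$$
\nabla^2\mathcal L_t=\sum_xw_t(x)\big(\nabla z\,\nabla z^{\mathsf T}+\varepsilon\nabla^2z\big),
$$
we have $\eta\|\nabla^2\mathcal L_t\|\le1/2$ there. This gives $|v|\le|v|/2$, so $v=0$.

Next, $\log(1-u)\ge-u-u^2$ for $|u|\le1/2$. With (G3), this gives on $\mathcal G_R$
$$
\log\det\nabla\Psi\ge-\eta\operatorname{tr}\nabla^2\mathcal L_t-\eta^2\|\nabla^2\mathcal L_t\|_F^2\ge-C\eta\big(R\sqrt p+R^2\big)\ge-C\eta p^{3/4}.
$$
The change-of-variables formula finishes the proof. ∎

### C. The polynomial horizon

We regard $w_t$ as a diagonal matrix on $\mathcal X$.

**Lemma 3.** Let $K$ be positive semidefinite, with diagonal entries at most $B+1$. Any product of at most $T/\eta$ matrices $1-\eta Kw_t$ has norm at most $CT$ with respect to $|\cdot|_\infty$.

*Proof.* Write $K=JJ^{\mathsf T}$, where the rows of $J$ have length at most $\sqrt{B+1}$. The iterates of a vector $e$ are $e+Jv_t$, where $v_0=0$ and
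$$
v_{t+1}=(1-\eta J^{\mathsf T}w_tJ)\,v_t-\eta J^{\mathsf T}w_te.
$$
The matrix in parentheses is a Euclidean contraction. Hence $|v_t|\le\eta t\sqrt{B+1}\,|e|_\infty$. ∎

*Proof of Theorem 3(i).* Iterating Lemma 2 gives, for $\eta t\le T$,
$$
\Pr\big[\theta_0,\dots,\theta_{t-1}\in\mathcal G_R,\ \theta_t\notin\mathcal G\big]\le e^{CTp^{3/4}-p/2}\le e^{-p/3}. \tag{S8}
$$
There are at most $nT+1$ such times.

The output signs and Hoeffding's inequality give $|f_0|_\infty\le T$, except with probability $2|\mathcal X|e^{-T^2/2}$. We discard this event and those in Eq. (S8). Their total probability is at most $e^{-n^c}$. By Lemma 3, we then have $|f_t-y|_\infty\le CT^2=o(R)$.

We prove by induction that $\theta_t\in\mathcal G_R$ whenever $\eta t\le T$. Assume this at all earlier times. Since the event in Eq. (S8) was discarded, $\theta_t\in\mathcal G$.

Let $u_i=z^{\rm s}(\theta_i,\cdot)-y$. Each earlier step has length at most $C\eta R$. Taylor's theorem for $z^{\rm s}$, with (G1) and (G2), gives
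$$
u_{i+1}=(1-\eta\bar Kw_i)\,u_i+\xi_i,\qquad |\xi_i|_\infty\le C\eta\delta R^2\qquad(i<t).
$$
The vector $f_i-y$ obeys the same recursion without $\xi_i$, and it starts within $\delta$ of $u_0$. Lemma 3 and (G1) at $\theta_t$ therefore give
$$
|z(\theta_t,\cdot)-f_t|_\infty\le CT^2R^2\delta\le p^{-2}. \tag{S9}
$$
So $|\varepsilon(\theta_t,\cdot)|_\infty\le R$, which completes the induction. Equation (8) follows from (G2) and Eq. (S9). ∎

### D. The asymptotic regime

*Proof of Theorem 3(ii).* Let $t_*=\lfloor T/\eta\rfloor$, and let $r_t$ be the root mean square of the training residuals. Since $\lambda\ge T^{-1/2}$, the frozen residual at time $t_*$ has root mean square at most $CTe^{-\sqrt T}$. Equation (S9) then gives $r_{t_*}\le2p^{-2}$.

On the ball of radius $\varrho$ about $\theta_{t_*}$, we have $\|\nabla^2z\|\le2\delta$. For a step inside this ball, integration along the step gives
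$$
\varepsilon_{t+1}=(1-\eta\tilde K_t/M)\,\varepsilon_t
$$
on the training inputs, where every entry of $\tilde K_t-\bar K$ is $O(\delta)$. Thus $\|\tilde K_t-\bar K\|/M\le C\delta\le\lambda/2$, and $r_{t+1}\le(1-\eta\lambda/2)\,r_t$.

Each step has length at most $C\eta r_t$. By induction, the total length after time $t_*$ is at most $Cp^{-2}/\lambda<\varrho$. So the trajectory never leaves the ball, and $r_t$ decays geometrically.

After $t_*$, both $z(\theta_t,x)$ and $f_t(x)$ change by at most $Cp^{-2}\sqrt T$. The kernel stays within $C\delta$ of $\bar K$. This proves Eq. (8) for all $t$. ∎

## V. Details on the trained model

*Proof of Theorem 4(i).* By Eq. (S9), replacing $z(\theta_t,\cdot)$ by $f_t$ changes the characteristic function by at most $Tp^{-2}+2e^{-n^c}$.

By Lemma 3, $\sum_xu_xf_t(x)$ equals a constant plus $\sum_xv_xz(\theta_0,x)$, where $v$ is deterministic and $\sum_x|v_x|\le CT^2$. Replacing $z$ by $z^{\rm s}$ costs at most $CT^2\delta$.

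Put $b_j=\sum_xv_x\phi_j(x)$. Averaging over the output signs gives
$$
\mathbb E\,e^{i\sum_jb_j/\sqrt n}=\mathbb E\prod_j\cos(b_j/\sqrt n)=\mathbb E\,e^{-\sum_jb_j^2/(2n)}+O(T^8/n).
$$
The last function in Eq. (S7) is within $C\delta$ of $\Sigma(x,x')$ in $L^1$. So the expectation on the right equals $e^{-v^{\mathsf T}\Sigma v/2}+O(T^4\delta)$. The errors sum to at most $n^{-c}$. ∎

*Proof of Theorem 4(ii).* We apply Pauli-path truncation [14–17] at the initial point only. Let $\tilde z$ keep the paths of weight at most $k$. By Eq. (S1),
$$
\mathbb E\big(|z-\tilde z|^2+|\nabla z-\nabla\tilde z|^2\big)\le\max_{m>k}\,(1+2m)\gamma^m\le\frac1{n^4|\mathcal X|}
$$
for $k=\lceil C\log(n|\mathcal X|)\rceil$. With probability at least $1-n^{-2}$, both errors are at most $1/n$ at $\theta_0$ for every input.

A string $P$ has at most $4^{q|P|}$ possible successors. Kraft's inequality then bounds the number of retained paths by $n4^{qk}$. It gives the same bound for their prefixes of any fixed length. Each path has at most $k$ non-identity strings, and its amplitude is a product of $O(k)$ factors that each involve one gate. Hence $\tilde z$ and $\nabla\tilde z$ can be computed in $(n|\mathcal X|)^C$ operations.

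The algorithm runs Eq. (7) from $\tilde z(\theta_0,\cdot)$, using the Gram matrix of the vectors $\nabla\tilde z(\theta_0,x)$ as its kernel. By (G2), this matrix is within $C\delta$ of $\bar K$ entrywise.

Lemma 3 bounds the algorithm's residuals by $CT^2$. A second application bounds its distance from $f_t$ by $CT^4\delta$. Equation (S9) completes the proof for $\eta t\le T$. Under the hypothesis of Theorem 3(ii), the value at $t_*$ serves for all later times. ∎

## VI. Details on the escape at longer times

We use the threshold theorem [24] in the following form. There is a constant $\nu>0$ such that any BQP computation can be efficiently compiled into a polynomial-size circuit with fresh $|0\rangle$ ancillas and gates on at most three qubits. Suppose every qubit suffers depolarizing noise of rate $\nu$ at every step. Then a final measurement and efficient classical decoding give the correct answer with probability at least $0.9$.

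*Proof of Theorem 5.* Take $\gamma=\max\{1/2,(1-\nu)^2\}$.

*The test input.* When all angles vanish, the compiled circuit has the form of Definition 1, with resets supplying the ancillas. We append the measurement and the decoding, using reversible gates, resets and complete dephasing. Dephasing causes no errors on classical bits. Finally, we copy the answer onto every qubit, with $0$ meaning yes.

Let $N$ and $D$ be the resulting width and depth. Choose a sufficiently large polynomial $n$ with $N\le\sqrt n/4$ and $D\le n^{\kappa/2}$. Call $m=N\lfloor\sqrt n/(2N)\rfloor$ of the qubits active, so that $\sqrt n/4\le m\le\sqrt n/2$.

The input $x_*$ runs $m/N$ copies of the circuit on the active qubits. On every input, all other qubits are completely depolarized. Hence $|z|\le1/2$ always.

*The training inputs.* All training labels equal 1. Write $\Pi_{\ell,j}=\prod_{i\le\ell}\cos\beta_{i,j}$, with $\Pi_{0,j}=1$.

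- The input $x_{\ell,\beta}$ has trivial gates. It resets the active qubits to $|0\rangle$ in layer $\ell$ and dephases them completely in all other layers. It gives $\langle Z_j\rangle=\Pi_{\ell-1,j}\cos\beta_{\ell,j}$.
- For $\ell\ge2$, the input $x_{\ell,\alpha}$ resets them to $|+\rangle$ instead, and has Hadamard gates in $W_{\ell-1}$. It gives $\langle Z_j\rangle=\Pi_{\ell-1,j}\cos\alpha_{\ell,j}$.

The first stage trains on $x_{1,\beta}$. Then, for $\ell=2,\dots,D$, there is one stage for $\varphi=\beta$ and one for $\varphi=\alpha$. Each puts weight $1/4$ on $x_{\ell,\varphi}$ and weight $3/4$ on $x_{\ell-1,\beta}$.

*One stage.* Take all angles in $(-\pi,\pi]$. With probability at least $1-1/n$, no active angle starts within $n^{-2}$ of $\pm\pi$. Assume inductively that the angles treated in earlier stages have modulus at most $n^{-2}$. Then $\Pi_{\ell-1,j}\ge1/2$.

Let $e_1,e_2\in[1/2,3/2]$ be the values of $1-z$ on the two inputs of the batch. Only the angles $\varphi_{\ell,j}$ and $\beta_{i,j}$ with $i<\ell$ move. Each is updated by $\psi\mapsto\psi-\chi\sin\psi$, where, respectively,
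$$
\chi=\frac{\eta\,e_1\Pi_{\ell-1,j}}{4\sqrt n}\ge\frac{\eta}{16\sqrt n},\qquad\qquad \chi=\frac{\eta\,(e_1\cos\varphi_{\ell,j}+3e_2)\,\Pi_{\ell-1,j}}{4\sqrt n\,\cos\beta_{i,j}}\ge0.
$$
In the first stage, $\chi=\eta(1-z)/\sqrt n\ge\eta/(2\sqrt n)$. In all cases $\chi\le1$, so no angle grows in modulus.

Along one update, the modulus of the sine is at most twice its starting value. Therefore $\log\tan(|\psi|/2)$ decreases by at least $\chi/2$. After $O(\eta^{-1}\sqrt n\log n)$ steps, all the angles $\varphi_{\ell,j}$ have modulus at most $n^{-2}$. The $2D-1$ stages take at most $n^{1/2+\kappa}$ steps in total.

*The prediction.* The angles $\alpha_{1,j}$ do not affect the readout. All other active angles now have modulus at most $n^{-2}$. Each $\langle Z_j\rangle$ is 1-Lipschitz in each angle. On $x_*$, it is therefore within $2mDn^{-2}\le1/n$ of its value at zero angles.

For an active qubit, that value is at least $0.8$ on a yes instance and at most $-0.8$ on a no instance. Since $m\ge\sqrt n/4$, we obtain $|z(\theta_t,x_*)|\ge1/8$ with the correct sign. ∎
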